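\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}
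\newcommand{\wP}{\widetilde P}
\newcommand{\hP}{\widehat P}

\title{Sparse AMG coarse spaces with the strong approximation property\\ for diagonally dominant M-matrices on arbitrary graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu and Vassilevski showed that an aggregation-based coarse space with weak approximation constant $\eta_w$ can be modified so that its Galerkin error in energy is at most $\eta_w\|D^{-1/2}A\bu\|$. That space is dense. The estimate for its localized version has an additional term, and the localized basis is guaranteed to be sparse only if neighborhoods in the graph of $A$ grow slowly. We remove both limitations when $A$ is a symmetric diagonally dominant M-matrix. Keeping the coarse dimension, we construct in randomized polynomial time a prolongation with error at most $(1+\epsilon)\eta_w\|D^{-1/2}A\bu\|$ and $O(M\log^7M)$ nonzeros. Here $M$ is a normalized trace of $D$, of the order of the number of edges for any unweighted graph. The implied constant is polynomial in $\eta_w$, $1/\epsilon$ and a weighted aggregate size. It depends neither on the growth of the graph nor on the condition number of $A$. We also show that $\Omega(n^2)$ nonzeros can be necessary for a sparse $n\times n$ matrix if diagonal dominance is dropped or the weights are unrestricted.
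\end{abstract}

\section{Introduction}\label{sec:intro}

The coarse spaces of algebraic multigrid (AMG) have two uses. They accelerate the iterative solution of a sparse symmetric positive definite (SPD) system $A\bu=\mathbf f$, and they supply reduced, or upscaled, models of it. The first use asks of the prolongation $P$ only the \emph{weak approximation property} (WAP), $\min_{\bc}\|\bv-P\bc\|_D\le\eta_w\|\bv\|_A$, where $D$ is a diagonal matrix dominating $A$ (see \cite{Vas}). The second calls for the \emph{strong approximation property} (SAP), which bounds the energy error of the coarse solution by the norm of the right-hand side.

Hu and Vassilevski \cite{HV} derived the second property from the first by an algebraic version of the construction of M{\aa}lqvist and Peterseim \cite{MP}. Their modified space has the dimension of $\Range(P)$ and Galerkin error at most $\eta_w\|D^{-1/2}A\bu\|$, but its basis is dense. After localizing the basis with a polynomial of degree $\nu$, their best estimates \cite[Section~4]{HV} take the form
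\begin{equation}\label{eq:HV}
\|\bu-\wP\widetilde\bu_c\|_A\le\eta_w\|D^{-1/2}A\bu\|+2q^\nu\eta_w\|\bu\|_A,\qquad q=\frac{\eta_w-1}{\eta_w+1}.
\end{equation}
The first term absorbs the second for all $\bu$ only when $q^{2\nu}$ is of the order of $\lambda_{\min}(D^{-1}A)$. For a graph of bounded degree grounded at one vertex, this eigenvalue is $O(1/n)$, so $\nu$ has to grow at least like $\log n$. In an expander, $\nu$ layers around an aggregate then contain a power of $n$ vertices, or even the whole graph. Rapid fill-in on real networks is reported in \cite{HV}, where graphs with irregular degrees are left for further study.

Other work on localization also bounds the number of layers in a support, or the number of functions on a patch. For elliptic equations we mention \cite{BL,GGS} and the super-localized decomposition \cite{HP}, whose conjectured local decay rate was recently proved; see \cite{HMP} and the work of Jin cited there. Versions for networks include \cite{Ket,ZZYC}. A bound on the number of layers gives a nearly linear number of nonzeros only under an assumption on volume growth. Sparsification of Schur complements \cite{KLPSS,DGGP} needs no such assumption, but its error is proportional to $\|\bu\|_A$, like the last term of \eqref{eq:HV}. We know of no earlier result giving the SAP with $n^{1+o(1)}$ nonzeros even for all unweighted graphs of bounded degree.

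This paper gives such a result. Let $A$ be a diagonally dominant SPD M-matrix and let $P$ satisfy the assumptions of \cite{HV}. For $0<\epsilon\le1$, Theorem~\ref{thm:main} provides a matrix $\wP$ with as many columns as $P$ such that
\[
\|\bu-\wP\widetilde\bu_c\|_A\le(1+\epsilon)\,\eta_w\|D^{-1/2}A\bu\|,\qquad
\nnz(\wP)\le C\,\gamma^{10}\eta_w^4\,\epsilon^{-4}\,M\log^7(M+1).
\]
Here $\nnz$ counts nonzeros, $C$ is an absolute constant, and $\gamma$ is at most a weighted size of the aggregates. The quantity $M$ is defined in \eqref{eq:M}. For an unweighted graph with $D=2\diag(A)$ it is at most four times the number of edges, whatever the degrees. Thus the last term of \eqref{eq:HV} disappears, and no assumption on growth or conditioning is made. The sparsity bound is meant for bounded $\gamma$ and $\eta_w$. We do not claim to improve the PDE-specific results on low-dimensional meshes, nor to treat large coarsening ratios efficiently.

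Instead of truncating the columns of the prolongation by distance, we replace each row by a short quadrature rule. Plain sampling would again leave an error proportional to $\|\bu\|_A$. The main new step is an estimate, valid on every graph, for vector-valued functions $F$. After removing $O(\log n)$ directions at each vertex, the increments of $F$ are bounded in $\ell_1$ by $O(\sqrt{\log n})$ times the $\ell_1$-norm of $AF$. Our rules are exact in the removed directions and random in the others. The search for such an estimate was suggested by the logarithmic $\ell_1$-bounds for electrical flows \cite{SRS,GNS}. Its proof uses the partitions of prescribed measure from semi-discrete optimal transport \cite{AHA}.

The paper proceeds as follows. Section~\ref{sec:wap} states the assumptions. Section~\ref{sec:dense} introduces a dense modified space whose basis has a random walk representation. Section~\ref{sec:struct} proves the estimate just described, and Section~\ref{sec:sparse} uses it to obtain the sparse space. Section~\ref{sec:lower} shows that the assumptions on $A$ cannot be omitted, and Section~\ref{sec:concl} concludes.

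\section{Weak approximation property and coarse indices}\label{sec:wap}

We first fix the setting, and then use the WAP to select one coarse index for each column of $P$.

\subsection{The Assumptions}

Let $V=\{1,\dots,n\}$. Through Section~\ref{sec:sparse} we assume the following.
\begin{itemize}
\item[(A1)] $A\in\R^{n\times n}$ is SPD, $A_{xy}\le0$ for $x\ne y$, and $A\one\ge0$.
\item[(A2)] $D=\diag(d_x)$ satisfies $\|\bv\|_A\le\|\bv\|_D$ for all $\bv$. The matrix $P\in\R^{n\times n_c}$, $0<n_c<n$, has full rank and is block diagonal with respect to a partition of $V$ into aggregates $\A_i$. With $\pi_D=P(P^TDP)^{-1}P^TD$,
\begin{equation}\label{eq:WAP}
\|(I-\pi_D)\bv\|_D\le\eta_w\|\bv\|_A\qquad\text{for all }\bv.
\end{equation}
\end{itemize}
Assumption (A2) is that of \cite{HV}, and it implies $\eta_w\ge1$. Let $m_x$ be the number of nonzeros in row $x$ of $A$, and put
\begin{equation}\label{eq:M}
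M=\tr(D)\,\max_x\frac{m_x}{d_x},\qquad \ell=\log(M+1).
\end{equation}
Then $M\ge\nnz(A)\ge n$ and $\ell>1$. Our statements are invariant under multiplying $A$ and $D$ by the same number, so in the proofs we normalize
\begin{equation}\label{eq:norm}
d_x\ge m_x\ge1,\qquad \sum_xd_x=M.
\end{equation}

We write $L=D^{-1}A$. This matrix is self-adjoint in the $D$-inner product, and $\|L\bu\|_D=\|D^{-1/2}A\bu\|$. Besides the Euclidean norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_{\rm F}$, we use $\|\bv\|_1=\sum|v_x|$ and $\|\bv\|_{1,D}=\sum d_x|v_x|$. For a matrix $Z$, row $x$ is $Z_x$ and the entrywise absolute value is $|Z|$. The symbol $\lesssim$ hides absolute constants only.

\subsection{The Choice of Coarse Indices}

For $\C\subset V$, let $\pi_\C$ set to zero the entries outside $\C$. We call $\C$ \emph{$\gamma$-admissible} if $|\C|=n_c$,
\begin{equation}\label{eq:adm}
\|\bv\|_D\le\gamma\|\pi_\C\bv\|_D\qquad\text{for all }\bv\in\Range(P),
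\end{equation}
and $|\pi_D\pi_\C|$ has operator norm at most $\gamma$ for both $\|\cdot\|_D$ and $\|\cdot\|_{1,D}$. Necessarily $\gamma\ge1$. Such sets always exist. Let $\vol(\A)=\sum_{x\in\A}d_x$.

\begin{lemma}\label{lem:adm}
There is a $\gamma$-admissible set with $\gamma=\max_i\vol(\A_i)/\min_{x\in\A_i}d_x$. If the columns of $P$ are the indicator vectors of the aggregates, there is one with $\gamma^2=\max_i\vol(\A_i)/\max_{x\in\A_i}d_x\le\max_i|\A_i|$.
\end{lemma}

\begin{proof}
All matrices involved are block diagonal, so we consider one aggregate $\A$ with $a$ elements. Let $Q\in\R^{a\times k}$ be an orthonormal basis for the corresponding block of $D^{1/2}P$. We make the classical maximal volume choice of $k$ rows $\C$, maximizing $|\det Q_\C|$. By Cramer's rule the entries of $QQ_\C^{-1}$ have modulus at most one, so \eqref{eq:adm} holds with constant $\sqrt{ak}\le a$. With $\Pi=QQ^T$ we have $\pi_D=D^{-1/2}\Pi D^{1/2}$. Hence the two norms of $|\pi_D|$ are at most $\|\Pi\|_{\rm F}=\sqrt k$ and
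\[
\max_y\sum_x|\Pi_{xy}|\sqrt{d_x/d_y}\le\max_y\sqrt{\vol(\A)/d_y}.
\]
All three constants are at most $\vol(\A)/\min_{x\in\A}d_x$. For indicator vectors, choose an index with the largest $d_x$ in each aggregate. Then \eqref{eq:adm} is immediate, and $\pi_D$ is nonnegative with both norms equal to one.
\end{proof}

From now on $\C$ is $\gamma$-admissible and $\F=V\setminus\C$. Coarse vectors are indexed by $\C$.

\begin{lemma}\label{lem:ff}
If $\pi_\C\bv=0$, then $\|\bv\|_D^2\le2\gamma^2\eta_w^2\|\bv\|_A^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:adm}, $\|\pi_D\bv\|_D\le\gamma\|\pi_\C\pi_D\bv\|_D=\gamma\|\pi_\C(I-\pi_D)\bv\|_D$. Therefore $\|\bv\|_D^2\le(1+\gamma^2)\|(I-\pi_D)\bv\|_D^2$, and \eqref{eq:WAP} applies.
\end{proof}

\section{A modified coarse space based on harmonic extension}\label{sec:dense}

The dense space of \cite{HV} is $L^{-1}\Range(P)$. Its basis comes from constrained minimization, for which no maximum principle is available. In this section we replace it by a space of nearly the same accuracy whose basis is expressed through probability distributions.

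\subsection{The Modified Prolongation}

Let $W\in\R^{n\times n_c}$ be the harmonic extension, or ideal interpolation \cite{Vas}, defined by $W\bc=\bc$ on $\C$ and $AW\bc=0$ on $\F$. Then $LW$ maps $\R^{n_c}$ bijectively onto $\Range(\pi_\C)$. Fix $0<\epsilon\le1$ and define
\begin{equation}\label{eq:Phat}
t=\frac{2\gamma^2\eta_w^2}{\epsilon},\qquad R=(I+tL)^{-1},\qquad Z=-tR(I-\pi_D)\pi_\C,\qquad \hP=W+ZLW.
\end{equation}

\begin{lemma}\label{lem:Z}
The matrix $|Z|$ has operator norm at most $2\gamma t$ for both $\|\cdot\|_D$ and $\|\cdot\|_{1,D}$.
\end{lemma}

\begin{proof}
By (A1), $R$ is entrywise nonnegative and $R\one\le\one$. It is also $D$-self-adjoint with spectrum in $(0,1)$, so it is a contraction in both norms. Finally, $|Z|\le tR(\pi_\C+|\pi_D\pi_\C|)$ entrywise.
\end{proof}

\begin{theorem}\label{thm:dense}
For every $\bu$ there is a coarse vector $\bc$ such that
\[
\|\bu-\hP\bc\|_A\le(1+\epsilon/4)\,\eta_w\|L\bu\|_D,\qquad \|LW\bc\|_D\le2\gamma\|L\bu\|_D.
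\]
\end{theorem}

\begin{proof}
Let $E=R(I-\pi_D)$. Since $tLR=I-R$, we have $L\hP=(\pi_D+E)LW$. Taking adjoints and using \eqref{eq:WAP},
\[
\|E\|_D=\|(I-\pi_D)R\|_D\le\eta_w\max_{\lambda\ge0}\frac{\sqrt\lambda}{1+t\lambda}=\frac{\sqrt{\epsilon/2}}{2\gamma}.
\]
The map $\pi_D:\Range(\pi_\C)\to\Range(P)$ is the adjoint of the map in \eqref{eq:adm}, and the two spaces have the same dimension. Thus $\|\pi_D\bg\|_D\ge\|\bg\|_D/\gamma$ on $\Range(\pi_\C)$, and consequently $\|\pi_D(\pi_D+E)\bg\|_D\ge\|\bg\|_D/(2\gamma)$ there.

Put $\bh=L\bu$. By the last inequality there is $\bg=LW\bc$ with $\pi_D(\pi_D+E)\bg=\pi_D\bh$ and $\|\bg\|_D\le2\gamma\|\pi_D\bh\|_D$. The error $\be=\bu-\hP\bc$ satisfies $L\be=(I-\pi_D)(\bh-E\bg)$. Hence
\[
\|L\be\|_D\le\|(I-\pi_D)\bh\|_D+\sqrt{\epsilon/2}\,\|\pi_D\bh\|_D\le\sqrt{1+\epsilon/2}\,\|\bh\|_D.
\]
As $\pi_DL\be=0$, we also have $\|\be\|_A^2=(L\be)^TD(I-\pi_D)\be\le\eta_w\|L\be\|_D\|\be\|_A$. The two estimates give the claim.
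\end{proof}

It remains to find a sparse $\wP$ for which $\|(\wP-\hP)\bc\|_D$ is a small multiple of $\|LW\bc\|_D$.

\subsection{Representation by Random Walks}

Add a ground vertex $0$. Put $w_{xy}=-A_{xy}$ for distinct $x,y\in V$, $w_{x0}=w_{0x}=(A\one)_x$, and $w_{xx}=0$. Then $\sum_yw_{xy}=A_{xx}$ for $x\in V$. Let $\xi_0,\xi_1,\dots$ be the walk with transition probabilities $w_{xy}/A_{xx}$, and let $\tau$ be the first time $j\ge1$ at which $\xi_j\in\C\cup\{0\}$. Its mean is finite because $A_{\F\F}$ is a nonsingular M-matrix.

For $x\in V$, let $\omega_x=(\omega_{xy})_y$ be the law of $\xi_\tau$ when $\xi_0=x$. We view a measure on $\C\cup\{0\}$ as a row vector in $\R^{n_c}$ by dropping its entry at $0$. Set $\kappa_x=1$ on $\F$ and $\kappa_x=A_{xx}/d_x$ on $\C$. Conditioning on the first step gives
\begin{equation}\label{eq:rows}
W_x=\omega_x\quad(x\in\F),\qquad (LW)_x=\kappa_x(W_x-\omega_x)\quad(x\in\C),
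\end{equation}
where $W_x$ is a coordinate vector for $x\in\C$. For $\mu\in\R^n$ define
\[
(\Gamma\mu)_x=\kappa_x\,\E_x\sum_{0\le j<\tau}\frac{\mu_{\xi_j}}{A_{\xi_j\xi_j}}.
\]
The same conditioning shows that $(\Gamma\mu)_\F=A_{\F\F}^{-1}\mu_\F$ and $(\Gamma\mu)_\C=D_{\C\C}^{-1}W^T\mu$. Vectors on $\F$ or $\C$ are extended by zero when needed.

\begin{lemma}\label{lem:green}
For $\mu\ge0$,
\begin{align*}
\|(\Gamma\mu)_\F\|_{1,D}&\le2t\ell\,\|\mu\|_1,&\|(\Gamma\mu)_\C\|_{1,D}&\le\|\mu\|_1,\\
\|(\Gamma\mu)_\F\|_D&\le t\,\|\mu\|_{D^{-1}},&\|(\Gamma\mu)_\C\|_D&\le2\gamma\eta_w\|\mu\|_{D^{-1}}.
\end{align*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ff}, the eigenvalues of $L_\F=D_{\F\F}^{-1}A_{\F\F}$ are at least $1/t$. This gives the $D$-norm bound on $\F$. The entries of $e^{-sL_\F}\one$ lie in $[0,1]$ by (A1), and by \eqref{eq:norm} they are at most $\|e^{-sL_\F}\one\|_D\le\sqrt Me^{-s/t}$. Integration over $s>0$ bounds the entries of $L_\F^{-1}\one$ by $t(1+\frac12\log M)\le2t\ell$. Since $\|(\Gamma\mu)_\F\|_{1,D}=\mu_\F^TL_\F^{-1}\one$, the other bound on $\F$ follows.

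The $\ell_1$-bound on $\C$ holds because $W\ge0$ has row sums at most one. Next, $W\bc-\bc$ vanishes on $\C$ and is $A$-orthogonal to $W\bc$, so $\|W\bc-\bc\|_A\le\|\bc\|_A\le\|\bc\|_D$. Lemma~\ref{lem:ff} gives $\|W\bc\|_D^2\le(1+2\gamma^2\eta_w^2)\|\bc\|_D^2$, and the last bound follows by duality.
\end{proof}

\section{Local approximation by subspaces of logarithmic dimension}\label{sec:struct}

We now show that the values of a vector-valued harmonic extension, distributed according to $\omega_x$, lie close to a subspace of dimension $O(\ell)$.

\subsection{A Geometric Lemma}

The next lemma involves no graph. It produces a convex function with small slopes which has, at each of $N$ given points, a kink in all but $O(\log N)$ directions.

\begin{lemma}\label{lem:geo}
Let $v_1,\dots,v_N\in\R^r$ with $N\le e^\ell$. There are numbers $\psi_i$, vectors $\phi_i$ and linear subspaces $T_i$ such that $\|\phi_i\|\le3\sqrt\ell$, $\dim T_i\le9\ell$, and
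\begin{equation}\label{eq:breg}
b(i,j):=\psi_j-\psi_i-\langle\phi_i,v_j-v_i\rangle\ge\tfrac18\dist(v_j,T_i)\qquad\text{for all }i,j.
\end{equation}
\end{lemma}

\begin{proof}
Equal points can be given equal data, so we assume the points distinct. Let $g$ be a standard Gaussian vector in $\R^r$. As in \cite{AHA}, we minimize
\[
\Psi(\psi)=\E\max_i\big(\langle g,v_i\rangle-\psi_i\big)+\frac1N\sum_i\psi_i .
\]
This function is unchanged when a constant is added to $\psi$, and it is at least $\frac1N\sum\psi_i-\min\psi_i$. Hence it has a minimizer. Ties in the maximum have probability zero, so $\partial_i\Psi=1/N-\Pr(g\in K_i)$, where
\[
K_i=\{z\in\R^r:\langle z,v_j-v_i\rangle\le\psi_j-\psi_i\text{ for all }j\}.
\]
At the minimizer, each of the convex sets $K_i$ therefore has probability $1/N$.

Let $g_i$ be $g$ conditioned on $K_i$, with mean $\phi_i$ and covariance $\Sigma_i$. Its relative entropy with respect to $g$ is $\log N$. Gaussians maximize entropy for a given covariance, so
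\begin{equation}\label{eq:entropy}
\|\phi_i\|^2+\sum_{\lambda}(\lambda-1-\log\lambda)\le2\log N,
\end{equation}
where $\lambda$ runs over the eigenvalues of $\Sigma_i$. Every term of the sum is nonnegative, and it exceeds $1/2$ if $\lambda\le1/4$. Thus $\|\phi_i\|^2\le2\ell$, and at most $4\ell$ eigenvalues are $\le1/4$. Let $T_i$ be spanned by their eigenvectors and $v_i$.

Fix $j$. The variable $Y=\psi_j-\psi_i-\langle g_i,v_j-v_i\rangle$ is nonnegative with mean $b(i,j)$. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Pre}, $S(s)=\Pr(Y\ge s)$ is log-concave. Since $S(0)=1$, we get $S(s+s')\le S(s)S(s')$ for $s,s'\ge0$. Integrating over $s$ and $s'$ gives the classical inequality $\frac12\E Y^2\le(\E Y)^2$. Consequently,
\begin{equation}\label{eq:var}
b(i,j)^2\ge\operatorname{Var}Y=(v_j-v_i)^T\Sigma_i(v_j-v_i)\ge\tfrac14\dist(v_j,T_i)^2 .
\end{equation}
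This proves the lemma, with some room in the constants that we use in Section~\ref{sec:comp}.
\end{proof}

\subsection{An $\ell_1$-Estimate}

Let $G=\big((LW)^TD(LW)\big)^{-1/2}$, so that $\|LWG\bc\|_D=\|\bc\|$. With $X\in\R^{n_c\times r}$ we associate the matrix $F=WGX$. We regard it as a function whose value $F(x)\in\R^r$ is row $x$, and set $F(0)=0$. Then
\begin{equation}\label{eq:F}
(AF)(x)=0\quad(x\in\F),\qquad \sum_{x\in V}\|(AF)(x)\|\le\sqrt M\,\|D^{-1/2}AF\|_{\rm F}=\sqrt M\,\|X\|_{\rm F}.
\end{equation}
Also, $\omega GX=\sum_y\omega(y)F(y)$ for every signed measure $\omega$ on $\C\cup\{0\}$.

\begin{lemma}\label{lem:l1}
For each $X$ there are subspaces $T_x\subset\R^r$, $x\in V\cup\{0\}$, of dimension at most $9\ell$, and a vector $\mu\ge0$ with $\|\mu\|_1\le6\sqrt{\ell M}\,\|X\|_{\rm F}$, having the following property. Let $\B\subset V$, possibly empty. Let $U$ be the sum of the spaces $T_y$ over all $y$ such that $w_{zy}>0$ for some $z\in\B$, and let $\mu'$ be $\mu$ with its entries on $\B$ set to zero. Then
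\begin{equation}\label{eq:l1}
\kappa_x\sum_y\omega_{xy}\dist\big(F(y),T_x+U\big)\le8\,(\Gamma\mu')_x\qquad\text{for all }x\in V.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:geo} to the $n+1$ points $F(x)$, and put $\mu_x=\sum_yw_{xy}b(x,y)\ge0$. The vector $\sum_yw_{xy}(F(x)-F(y))$ equals $(AF)(x)$ for $x\in V$, and these vectors sum to zero over $V\cup\{0\}$. The terms with $\psi$ cancel by the symmetry of $w$, so
\[
\sum_{x\in V\cup\{0\}}\mu_x=\sum_{x\in V}\langle\phi_x-\phi_0,(AF)(x)\rangle\le6\sqrt{\ell M}\,\|X\|_{\rm F}
\]
by \eqref{eq:F}. We discard the entry $\mu_0$.

For any vertex $a$ and any $z\in V$, the definition of $b$ gives
\begin{equation}\label{eq:drift}
\sum_yw_{zy}\big(b(a,y)-b(a,z)\big)=\mu_z+\langle\phi_a-\phi_z,(AF)(z)\rangle.
\end{equation}
The last term vanishes if $z\in\F$ or $a=z$. Start the walk at $x$ and put $a_0=x$. Put $a_{j+1}=\xi_{j+1}$ if $\xi_j\in\B$, and $a_{j+1}=a_j$ otherwise. The process $Y_j=b(a_j,\xi_j)$ is bounded and nonnegative, and $Y_0=0$.

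Let $j<\tau$. If $\xi_j\in\B$, then $Y_{j+1}=0\le Y_j$. Otherwise, since $j=0$ or $\xi_j\in\F$, identity \eqref{eq:drift} shows that $Y_{j+1}-Y_j$ has conditional mean $\mu_{\xi_j}/A_{\xi_j\xi_j}$. Summing over $j<\tau$ yields $\kappa_x\E Y_\tau\le(\Gamma\mu')_x$. Finally, $T_{a_\tau}\subset T_x+U$, so $\dist(F(\xi_\tau),T_x+U)\le8Y_\tau$ by \eqref{eq:breg}.
\end{proof}

\subsection{An $\ell_2$-Estimate}

For $X=I$ we need a bound on $\mu$ in $\ell_2$. The vector $\mu$ has few large entries, and the subspaces next to them span at most half of all directions. We set these directions aside and treat them recursively.

\begin{lemma}\label{lem:l2}
There is an orthogonal $n_c\times n_c$ matrix $[X_1,\dots,X_J]$ with $J\le3\ell$ blocks such that the following holds. For each $F_j=WGX_j$ there are subspaces $T_x^j$ of dimension at most $9\ell$ and a vector $\mu^j\ge0$ with $\|\mu^j\|_{D^{-1}}^2\lesssim\ell^2M$ and
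\begin{equation}\label{eq:l2}
\kappa_x\sum_y\omega_{xy}\dist\big(F_j(y),T^j_x\big)\le8\,(\Gamma\mu^j)_x\qquad\text{for all }x\in V.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $X$ has $r\ge1$ orthonormal columns; initially $X=I$. Lemma~\ref{lem:l1} gives $\mu$ with $\|\mu\|_1\le m:=6\sqrt{\ell Mr}$. Put $\lambda=18\ell m/r$ and $\B=\{z:\mu_z>\lambda d_z\}$. Then $\vol(\B)\le m/\lambda=r/(18\ell)$. A vertex $z\in V$ has at most $m_z\le d_z$ neighbors, the ground included, so $\dim U\le r/2$. Moreover,
\[
\|\mu'\|_{D^{-1}}^2\le\lambda\|\mu\|_1\le\lambda m=648\,\ell^2M.
\]
Let the columns of $Q$ and $Q'$ be orthonormal bases of $U^\perp$ and $U$. Take $X_j=XQ$, $T_x^j=T_xQ$ and $\mu^j=\mu'$. Since $\dist(F(y)Q,T_xQ)=\dist(F(y),T_x+U)$, estimate \eqref{eq:l1} becomes \eqref{eq:l2}. If $U\ne\{0\}$, repeat with $XQ'$ in place of $X$. The process stops after at most $1+\log_2n_c\le3\ell$ steps.
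\end{proof}

\section{A sparse modified coarse space with the SAP}\label{sec:sparse}

We first approximate a single row of $\hP$ by a sparse random vector. We then choose the rows one after another and derive the main estimates.

\subsection{Approximation of One Row}

For a nonsingular $X\in\R^{n_c\times n_c}$ and a row vector $\bz$, write $|\bz|_X=\|\bz GX\|$. In particular, $|\bz|_I=\|\bz G\|$.

\begin{lemma}\label{lem:row}
There are a number $\Theta\lesssim\gamma^2\eta_w\,t\,\ell^{3/2}\sqrt M$ and a vector $\theta^I\ge0$ with $\|\theta^I\|_D\le\Theta$ such that the following holds. For every nonsingular $X$ with $\|X\|_{\rm F}=1$ there are a vector $\theta^X\ge0$ with $\|\theta^X\|_{1,D}\le\Theta$ and random row vectors $\zeta_x$, $x\in V$, with mean $\hP_x$, all of whose realizations satisfy
\[
\nnz(\zeta_x)\lesssim\ell^2,\qquad|\zeta_x-\hP_x|_X\le\theta_x^X,\qquad|\zeta_x-\hP_x|_I\le\theta_x^I.
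\]
\end{lemma}

\begin{proof}
Take the data of Lemma~\ref{lem:l2}, which do not depend on $X$. Put $X_0=X$ and $F_0=WGX$, and let $T_x^0$ and $\mu^0$ come from Lemma~\ref{lem:l1} with $\B=\emptyset$. Then \eqref{eq:l2} holds for $j=0,\dots,J$.

We begin with a quadrature rule for $\omega_x$. Let $\Pi_x^j$ be the orthogonal projection onto $T_x^j$. Consider the probability measures $\omega$ on $\C\cup\{0\}$ for which
\[
\sum_y\omega(y)\,\Pi_x^jF_j(y)\qquad\text{and}\qquad\sum_y\omega(y)\dist\big(F_j(y),T_x^j\big),\qquad j=0,\dots,J,
\]
have the same values as for $\omega_x$. They form a polytope given by nonnegativity and $O(\ell^2)$ linear equations. As in Carath\'eodory's theorem, its vertices have $O(\ell^2)$ nonzeros. Let $\widetilde\omega_x$ be a random vertex with mean $\omega_x$. The component of $(\widetilde\omega_x-\omega_x)GX_j$ in $T_x^j$ is zero. The triangle inequality and \eqref{eq:l2} bound the other component, so
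\[
\kappa_x\|(\widetilde\omega_x-\omega_x)GX_j\|\le16\,(\Gamma\mu^j)_x .
\]
Let $*$ stand for either of the labels $X$ and $I$. Since $[X_1,\dots,X_J]$ is orthogonal, we obtain $\kappa_x|\widetilde\omega_x-\omega_x|_*\le\sigma_x^*$, where
\[
\sigma^X_x=16\,(\Gamma\mu^0)_x,\qquad\sigma_x^I=16\Big(\sum_{j=1}^J(\Gamma\mu^j)_x^2\Big)^{1/2}.
\]

Next we use $\hP_x=W_x+\sum_{y\in\C}Z_{xy}(LW)_y$. Put $\widetilde W_x=\widetilde\omega_x$ for $x\in\F$ and $\widetilde W_x=W_x$ for $x\in\C$. By \eqref{eq:rows}, for $y\in\C$ the vector $S_y=\kappa_y(W_y-\widetilde\omega_y)$ has mean $(LW)_y$, and
\[
|S_y|_*\le\beta_y^*:=|(LW)_y|_*+\sigma_y^*.
\]
Here $\beta_y^*>0$, because $(LW)_y\neq0$. If $Z_x=0$, put $\zeta_x=\widetilde W_x$. Otherwise, independently of the quadrature rules, draw one index $y\in\C$ with probability
\[
p_y=\frac{|Z_{xy}|}{2}\left(\frac{\beta^X_y}{(|Z|\beta^X)_x}+\frac{\beta^I_y}{(|Z|\beta^I)_x}\right),
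\]
and put $\zeta_x=\widetilde W_x+Z_{xy}S_y/p_y$. This vector has mean $\hP_x$ and $O(\ell^2)$ nonzeros. In the norm $|\cdot|_*$, its second summand is at most $2(|Z|\beta^*)_x$, and the mean of that summand is at most $(|Z|\beta^*)_x$. Thus the asserted inequalities hold with
\[
\theta^*=(\sigma^*)_\F+3|Z|\beta^*,
\]
and $\theta^I$ does not depend on $X$.

It remains to bound the norms. By \eqref{eq:F}, $\sum_yd_y|(LW)_y|_X\le\sqrt M$, and by the definition of $G$, $\sum_yd_y|(LW)_y|_I^2=n_c\le M$. We also have $\|\mu^0\|_1\lesssim\sqrt{\ell M}$ and $\sum_{j\ge1}\|\mu^j\|_{D^{-1}}^2\lesssim\ell^3M$. Lemmas~\ref{lem:Z} and~\ref{lem:green} now give
\[
\|\theta^X\|_{1,D}\lesssim(t\ell+\gamma t)\sqrt{\ell M},\qquad\|\theta^I\|_D\lesssim(t+\gamma^2\eta_wt)\,\ell^{3/2}\sqrt M .\qedhere
\]
\end{proof}

\subsection{Selection of the Rows}

We reduce the error in a row by averaging independent copies, which is Maurey's empirical method \cite{Pis}. The errors of different rows are combined by means of the matrix exponential potential of \cite{AW,WX}. We use the Golden--Thompson inequality $\tr e^{H+H'}\le\tr(e^He^{H'})$ for symmetric matrices $H$ and $H'$.

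\begin{theorem}\label{thm:sparse}
For every $\delta>0$ there is $\wP\in\R^{n\times n_c}$ such that
\[
\|(\wP-\hP)\bc\|_D\le\delta\,\|LW\bc\|_D\quad\text{for all }\bc,\qquad
\nnz(\wP)\lesssim n\ell^2+\gamma^4\eta_w^2t^2\delta^{-2}M\ell^7 .
\]
\end{theorem}

\begin{proof}
Put $\delta_1^2=\delta^2/(3\ell)$. We fix the rows of $\wP$ one at a time. For a fixed row let $\bz_x=\delta_1^{-1}\sqrt{d_x}\,(\wP_x-\hP_x)G$, and let $H$ be the sum of $\bz_x^T\bz_x$ over the rows fixed so far.

Suppose that $k\ge1$ rows remain. Apply Lemma~\ref{lem:row} with $X=e^{H/2}/\sqrt{\tr e^H}$, and choose a remaining index $x$ with $d_x\theta_x^X\le\Theta/k$. As a candidate for $\wP_x$, take the average of
\[
s_x=\big\lceil4\,\delta_1^{-2}\big(d_x(\theta_x^I)^2+\Theta^2/k\big)\big\rceil
\]
independent copies of $\zeta_x$. Since $d_x\ge1$,
\[
\E\|\bz_x\|^2\le\frac{d_x(\theta_x^I)^2}{s_x\delta_1^2}\le\frac14,\qquad
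\E\|\bz_xX\|^2\le\frac{(d_x\theta_x^X)^2}{s_x\delta_1^2}\le\frac1{4k}.
\]
By Markov's inequality, with probability at least $1/2$ we have both $\|\bz_x\|\le1$ and $\|\bz_xX\|^2\le1/k$. Fix such a realization. Then $e^{\bz_x^T\bz_x}\preceq I+2\bz_x^T\bz_x$, and so
\[
\tr e^{H+\bz_x^T\bz_x}\le\big(1+2\|\bz_xX\|^2\big)\tr e^H\le(1+2/k)\tr e^H .
\]
When all rows are fixed, $\tr e^H\le n_c\prod_{k=1}^n(1+2/k)\le(n+1)^3$, whence $\|H\|\le3\ell$. This means that $\|(\wP-\hP)G\bc\|_D\le\delta\|\bc\|=\delta\|LWG\bc\|_D$ for all $\bc$. As $G$ is invertible, the first claim follows. The second follows from
\[
\nnz(\wP)\lesssim\ell^2\sum_xs_x\le\ell^2\big(n+4\delta_1^{-2}\Theta^2(2+\log n)\big)\lesssim n\ell^2+\delta^{-2}\Theta^2\ell^4.\qedhere
\]
\end{proof}

\subsection{The Main Error Estimate}

For a prolongation $\wP$ of full rank, let $\widetilde\bu_c$ solve the upscaled problem $\wP^TA\wP\widetilde\bu_c=\wP^TA\bu$. We can now state the main result.

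\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. Let $\gamma$ be the constant of an admissible set, for example that of Lemma~\ref{lem:adm}, and let $M$ be given by \eqref{eq:M}. For every $0<\epsilon\le1$ there is a matrix $\wP\in\R^{n\times n_c}$ of full rank such that
\begin{equation}\label{eq:main}
\|\bu-\wP\widetilde\bu_c\|_A\le(1+\epsilon)\,\eta_w\|D^{-1/2}A\bu\|\qquad\text{for all }\bu\in\R^n,
\end{equation}
and, with an absolute constant $C$,
\begin{equation}\label{eq:nnz}
\nnz(\wP)\le N_\epsilon:=C\,\gamma^{10}\eta_w^4\,\epsilon^{-4}\,M\log^7(M+1).
\end{equation}
\end{theorem}

\begin{proof}
Take $\wP$ from Theorem~\ref{thm:sparse} with $\delta=\epsilon\eta_w/(4\gamma)$. Inserting $t$ from \eqref{eq:Phat} gives \eqref{eq:nnz}. For the vector $\bc$ of Theorem~\ref{thm:dense},
\[
\|\bu-\wP\bc\|_A\le\|\bu-\hP\bc\|_A+\|(\wP-\hP)\bc\|_D\le\big((1+\epsilon/4)\eta_w+2\gamma\delta\big)\|L\bu\|_D\le(1+\epsilon)\eta_w\|L\bu\|_D.
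\]
If $\wP$ is rank deficient, replace its redundant columns by suitable coordinate vectors. This enlarges the range and adds at most $n_c$ nonzeros. The Galerkin solution minimizes the energy error over the range, which proves \eqref{eq:main}.
\end{proof}

The two consequences drawn in \cite[Section~3]{HV} for the dense space now hold for the sparse one, by the same arguments.

\begin{corollary}[Strong approximation property]\label{cor:sap}
In the setting of Theorem~\ref{thm:main}, the error $\be=\bu-\wP\widetilde\bu_c$ satisfies
\[
\|A\|\,\|\be\|_A^2\le(1+\epsilon)^2\eta_w^2\,\|D\|\,\|D^{-1}\|\,\|A\bu\|^2,\qquad
\|\be\|_D\le(1+\epsilon)^2\eta_w^2\,\|D^{-1/2}A\bu\|.
\]
\end{corollary}

\begin{proof}
The first bound follows from \eqref{eq:main} and $\|A\|\le\|D\|$. For the second, let $A\bv=D\be$. Galerkin orthogonality and \eqref{eq:main} for $\bv$ give $\|\be\|_D^2=\be^TA(\bv-\wP\widetilde\bv_c)\le(1+\epsilon)\eta_w\|\be\|_A\|\be\|_D$. Now apply \eqref{eq:main} to $\bu$.
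\end{proof}

By \eqref{eq:nnz}, the coarse matrix can be stored and applied in factored form at cost $O(N_\epsilon)$. A few more coarse unknowns also give a bound for the assembled matrix.

\begin{corollary}\label{cor:oc}
In the setting of Theorem~\ref{thm:main}, let $s=N_\epsilon/(\epsilon n_c)$. There is a prolongation satisfying \eqref{eq:main} with at most $(1+\epsilon)n_c$ columns and at most $s$ nonzeros in each row. Its Galerkin matrix has at most $s^2\nnz(A)$ nonzeros.
\end{corollary}

\begin{proof}
At most $\epsilon n_c$ rows of $\wP$ have more than $s$ nonzeros. Set these rows to zero, append the corresponding coordinate vectors as columns, and delete redundant columns. The new range contains the old one. Each nonzero of $A$ contributes to at most $s^2$ entries of the Galerkin matrix.
\end{proof}

\subsection{Construction in Polynomial Time}\label{sec:comp}

The preceding proofs yield an algorithm. We count operations on real numbers, and take elementary functions, symmetric eigendecompositions, and Gaussian and uniform random numbers to be available at polynomial cost.

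\begin{proposition}\label{prop:alg}
Given $A$, $D$, $P$, $\C$, $\gamma$, $\eta_w$ and $\epsilon$, a matrix $\wP$ as in Theorem~\ref{thm:main} can be computed with probability at least $1/2$ in $n^{O(1)}$ operations.
\end{proposition}

\begin{proof}
We first compute the data of Lemma~\ref{lem:geo} for $N\le n+1$ distinct points in dimension $r\le n$, with failure probability at most $1/(10n)$. Draw $Nm$ Gaussian vectors. Assign $m$ of them to each $v_i$ so as to maximize the sum of the inner products. The dual solution of this assignment problem is a vector $\psi$ for which $K_i$ contains all samples assigned to $v_i$. As $\psi$ varies, the sets $K_i$ are preimages of orthants in $\R^N$ under a fixed linear map, so they form a class of VC dimension at most $N$. By the uniform law of large numbers \cite{VC}, $m=n^{O(1)}$ suffices for the empirical and Gaussian measures of all these sets to differ by at most $1/(2N)$, with the required probability. Each $K_i$ then has Gaussian measure at least $1/(2N)$. Thus \eqref{eq:entropy} holds with $4\ell$ on the right, $\Sigma_i\preceq2NI$, and $g_i$ can be sampled by rejection.

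The fourth central moment of a log-concave variable is at most an absolute constant times its squared variance. By Chebyshev's inequality, $n^{O(1)}$ samples of $g_i$ therefore give an empirical mean $\phi_i'$ and covariance $\Sigma_i'$ with
\[
\|\Sigma_i^{-1/2}(\phi_i'-\phi_i)\|\le\frac1{2N},\qquad\tfrac12\Sigma_i\preceq\Sigma_i'\preceq2\Sigma_i .
\]
Use $\phi_i'$ in place of $\phi_i$, and let $T_i$ be spanned by $v_i$ and the eigenvectors of $\Sigma_i'$ with eigenvalues $\le1/8$. Then $\|\phi_i'\|\le2\sqrt\ell+1\le3\sqrt\ell$ and $\dim T_i\le8\ell+1\le9\ell$. By the first inequality in \eqref{eq:var}, the new value of $b(i,j)$ is at least $\frac12(\operatorname{Var}Y)^{1/2}$. Also, $\operatorname{Var}Y\ge\frac1{16}\dist(v_j,T_i)^2$. So the conclusion of Lemma~\ref{lem:geo} holds as stated. The lemma is used at most $J+n\le2n$ times.

To sample $\widetilde\omega_x$ in Lemma~\ref{lem:row}, start at $\omega_x$. While the homogeneous equations have a nonzero solution within the current support, move along it to one of the two ends of the feasible segment, with probabilities that preserve the mean. Each move shrinks the support. In Theorem~\ref{thm:sparse}, take $\wP_x=\hP_x$ if $s_x\ge n$. Otherwise, $O(\log n)$ trials give an acceptable row with probability at least $1-1/(10n)$. All other steps are dense linear algebra.
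\end{proof}

\subsection{Example: Unweighted Graph Laplacians}

Let $A$ be the Laplacian of a connected unweighted graph with $m$ edges, with the row and column of one vertex deleted, and let $D=2\diag(A)$. Then $m_x\le d_x$, so $M\le4m$. Take connected aggregates with at most $a$ vertices each, and let $P$ consist of their indicator vectors. Suppose that in each aggregate all vertices but one, the root, have degree at most $\Delta$. The degrees of the roots are arbitrary.

Approximating a vector by its values at the roots and summing along paths gives $\eta_w^2\le2\Delta a^2$. Lemma~\ref{lem:adm} gives $\gamma^2\le a$. For fixed $a$, $\Delta$ and $\epsilon$, estimate \eqref{eq:main} therefore holds with $O(m\log^7m)$ nonzeros. This covers all graphs of bounded degree, including expanders. If the average degree is bounded, Corollary~\ref{cor:oc} gives polylogarithmic operator complexity as well.

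\section{Remarks on the assumptions}\label{sec:lower}

Estimate \eqref{eq:HV} holds for all SPD matrices. One may therefore ask whether Theorem~\ref{thm:main} extends to all of them, or whether $M$ can be replaced by $\nnz(A)$. The following example shows that both answers are negative.

\begin{theorem}\label{thm:lower}
There is $c>0$ such that, for every $K>0$, there are arbitrarily large $n$ and matrices $A$, $D=2\diag(A)$ and $P$ satisfying {\rm(A1)} and {\rm(A2)} with the following properties. The rows of $A$ have at most $6$ nonzeros, the aggregates have at most $18$ elements, $P$ consists of their indicator vectors, and $\eta_w\le18$. Every $\wP$ with at most $n_c$ columns that satisfies
\begin{equation}\label{eq:K}
\min_\bc\|\bu-\wP\bc\|_A\le K\|D^{-1/2}A\bu\|\qquad\text{for all }\bu
\end{equation}
has at least $cn^2$ nonzeros.
\end{theorem}

\begin{proof}
By the expansion of small sets in random regular graphs \cite[Section~4.6]{HLW}, there are $\alpha>0$ and arbitrarily large $4$-regular graphs $(V_0,E_0)$, $N=|V_0|$, in which at least $\frac74|S|$ edges leave every set $S$ with $|S|\le\alpha N$. Let $\C$ be a maximal set of vertices at mutual distance at least $3$. Assign each vertex to a nearest element of $\C$. This gives aggregates of at most $17$ vertices, so $n_c=|\C|\ge N/17$. Add a new vertex $y'$ to the aggregate of each $y\in\C$, so that $n\le2N$. For a weight $w$ to be chosen, define
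\[
\bv^TA\bv=\sum_{\{x,z\}\in E_0}(v_x-v_z)^2+\sum_{x\in V_0}v_x^2+w\sum_{y\in\C}(v_y-v_{y'})^2 .
\]
We have $d_x=10$ on $V_0\setminus\C$ and $d_{y'}=2w$. Hence
\[
\|\bv-P\bv_\C\|_D^2\le320\sum_{x\in V_0}v_x^2+2w\sum_{y\in\C}(v_y-v_{y'})^2,
\]
and the WAP holds with $\eta_w=18$ for all $w$.

Let $\mathcal H\subset\R^{V_0}$ consist of the vectors with $5u_x=\sum_{z\sim x}u_z$ for all $x\in V_0\setminus\C$. This space has dimension $n_c$ and does not depend on $w$. Let $S_1$ be the support of a nonzero $\bu\in\mathcal H$. Let $S_2$ be the set of neighbors of $S_1$ in $V_0\setminus(S_1\cup\C)$, and put $S=S_1\cup S_2$. The equation at a vertex of $S_2$ forces it to have at least two neighbors in $S_1$, so $|S_2|\le2|S_1|$. Each vertex of $S_1$ has at most one neighbor in $\C$, and hence at least three in $S$. Thus at most $|S_1|+2|S_2|\le\frac53|S|$ edges leave $S$. It follows that $|S|>\alpha N$ and $|S_1|>\alpha N/3$. By compactness there is $\rho>0$, independent of $w$, such that
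\begin{equation}\label{eq:far}
\dist(\bv,\mathcal H)\ge\rho\|\bv\|\qquad\text{whenever }\bv\in\R^{V_0}\text{ and }\nnz(\bv)\le\alpha N/3 .
\end{equation}

Extend $\bu\in\mathcal H$ to $\bar\bu$ by $\bar u_{y'}=u_y$. Then $A\bar\bu$ has norm at most $9\|\bu\|$ and is supported on $\C$, where $d_y\ge w$. Let $\Lambda\bu$ be the restriction to $V_0$ of the $A$-orthogonal projection of $\bar\bu$ onto $\Range(\wP)$. The energy norm dominates the Euclidean norm on $V_0$, so \eqref{eq:K} gives $\|\bu-\Lambda\bu\|\le\vartheta\|\bu\|$ with $\vartheta=9K/\sqrt w$. Choose $w$ so large that $\vartheta<\rho/(1+\rho)$. Then $\Lambda$ is injective, and the columns of $\wP$, restricted to $V_0$, form a basis of the $n_c$-dimensional space $\Lambda\mathcal H$. Each such column $\bv$ satisfies $\dist(\bv,\mathcal H)\le\frac\vartheta{1-\vartheta}\|\bv\|<\rho\|\bv\|$. By \eqref{eq:far}, $\nnz(\wP)\ge n_c\,\alpha N/3\ge\alpha n^2/204$.
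\end{proof}

In this example $\gamma$ and $\eta_w$ are bounded and $\nnz(A)\le6n$. So the bound \eqref{eq:nnz} must depend on the weights. Now pass to the triple $D^{-1/2}AD^{-1/2}$, $I$, $D^{1/2}P$. This diagonal change of variables preserves the WAP, estimate \eqref{eq:K} and all sparsity patterns. The new triple has $M\le6n$ and, by Lemma~\ref{lem:adm}, $\gamma\le18$. Its matrix is still an SPD M-matrix. Hence Theorem~\ref{thm:main} is false without the condition $A\one\ge0$.

\section{Conclusions}\label{sec:concl}

For diagonally dominant SPD M-matrices, an aggregation-based coarse space with the WAP can be replaced by a space of the same dimension that satisfies the energy estimate of the dense construction in \cite{HV}, up to a factor $1+\epsilon$. For bounded $\gamma$ and $\eta_w$ and fixed $\epsilon$, its basis has $O(M\log^7M)$ nonzeros, regardless of the graph and the condition number. Neither diagonal dominance nor some dependence on the weights can be avoided.

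The result is asymptotic. The exponents in \eqref{eq:nnz} have not been optimized, the setup uses dense linear algebra, and we report no numerical experiments. Two natural questions remain: whether the setup can be done in nearly linear time, and whether the number of nonzeros can be made independent of the coarsening ratio.

\end{document}
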